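# An Exact Minimax Formula for Realizable Learning Over Arbitrary Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

A class of dimension $d$ can be PAC learned from $\Theta((d+\ln(1/\delta))/\varepsilon)$ examples. We study what this order of magnitude conceals: the finite-sample behavior of the best learner.

Our main result is an identity. Over classes of Daniely–Shalev-Shwartz (DS) dimension at most $d$, with $n$ examples and randomized predictions, the minimax value of $\mathbb E[(1-\mathrm{error})^{-s}]$ is exactly $\binom nd/\binom{n-s}d$ for every integer $1\le s\le n-d$. The same formula holds for every list size. The proof combines the polynomial method of Hanneke, Meng, Moran and Shaeiri with a recursion that trades one example for one moment.

We deduce the optimal failure probability up to a polynomial factor, for every alphabet size. For ordinary classifiers, including binary ones, we obtain error at most $(d+\sqrt{2d\ln(2/\delta)}+\ln(2/\delta))/n$. For small $\varepsilon$ and $\delta\ge e^{-d}$, we determine the worst-case sample complexity to within an additive $O(\sqrt d/\varepsilon)$. This identifies its second-order term as $\delta\to0$.

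## 1 Introduction

The sample complexity of realizable PAC learning is among the most studied quantities in learning theory. Its order of magnitude was determined by Hanneke [12] for binary labels, and recently by Pabbaraju [18] for arbitrary labels and for list prediction.

Hanneke [12] and Larsen [15] both asked whether the large constants in their bounds can be reduced (see [2, Section 2.4]). The strongest form of this question asks for the optimal bound itself, lower-order terms included. We give an exact answer for a family of moments of the error. These moments determine the sample complexity well beyond its leading term.

**Binary Alphabets.** For VC dimension $d$, $\varepsilon\le1/8$ and $\delta\le1/100$, the classical lower bounds [4, 10] and the best explicit general upper bound we know of [2] place the sample complexity between
$$\max\Big\{\frac{d-1}{32\varepsilon},\ \frac{1-\varepsilon}{\varepsilon}\ln\frac1\delta\Big\}
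\qquad\text{and}\qquad
9.64\,\frac{d+\ln(2/\delta)}{\varepsilon}.\tag{1}$$
The mean error is better understood. The one-inclusion algorithm achieves $d/(n+1)$ [14], and its leading constant is optimal [16].

### Beyond Binary Alphabets

For general label sets, learnability is characterized by the DS dimension [6, 9], and learnability with lists of size $\ell$ by the $\ell$-DS dimension [8]. Hanneke, Meng, Moran and Shaeiri [13] proved a sharp Sauer inequality for these dimensions by showing that certain monomials span all functions on the class. Pabbaraju [18] used their spanning lemma to bound the density of the one-inclusion graph. This extended the upper bound in (1) to the DS dimension.

Exact error laws are known under stronger assumptions. For convex programs in $d$ variables with random constraints, Campi and Garatti [7] showed that the worst-case error has the law $\mathrm{Beta}(d,n+1-d)$. Related bounds hold for LP-type problems [11] and stable compression schemes [5]. These arguments need a few examples that determine the output. A class of DS dimension one, however, may have no compression scheme of bounded size [17].

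The next two examples show what to aim for and why it is not immediate.

**Example 1.** Let $q$ be a large prime, and let $P_1,\dots,P_q$ be unknown polynomials of degree less than $d$ over $\mathbb F_q$. An instance is a pair $(u,c)$, consisting of a *level* $u\in\{1,\dots,q\}$ and an element $c\in\mathbb F_q$. Its label is
$$(P_1(c),\dots,P_u(c)).$$
This is a layered form of Shamir's secret sharing [19]. Under the uniform distribution, a learner can predict up to the $d$-th highest level in its sample and essentially no further. As $q\to\infty$, its error has the law $\mathrm{Beta}(d,n+1-d)$. We will prove that this class is extremal.

**Example 2.** Aden-Ali et al. [1] constructed one-inclusion algorithms whose mean error is $O(d/n)$, but whose tail is essentially no better than Markov's inequality allows. An optimal mean therefore does not control the higher moments. The remedies behind (1) are voting and averaging over prefixes of the sample, and each loses a constant factor. An exact result needs an argument that loses nothing.

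## 2 The Formula

Throughout, the instance set $\mathcal X$ and the label set $\mathcal Y$ are countable, and $d,\ell\ge1$ are integers.

**Pseudo-cubes and the DS dimension.** A *line in direction $i$* of $\mathcal Y^n$ consists of all vectors with prescribed entries outside coordinate $i$. A finite nonempty set $B\subseteq\mathcal Y^n$ is an *$(\ell+1)$-pseudo-cube* if every line that meets $B$ meets it in at least $\ell+1$ points.

The *$\ell$-DS dimension* $\mathrm{DS}_\ell(\mathcal H)$ of $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ is the largest number of instances on which the restriction of $\mathcal H$ contains such a set. For two labels and $\ell=1$, this is the VC dimension.

**Predictors.** A *predictor* is a function $f:\mathcal X\times\mathcal Y\to[0,1]$ with $\sum_y f(x,y)\le\ell$ for every $x$. It describes a random list of at most $\ell$ labels, which contains $y$ with probability $f(x,y)$. A predictor is *ordinary* if it is $\{0,1\}$-valued. Its accuracy and error under a distribution $D$ are
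$$a_D(f)=\sum_z D(z)f(z),\qquad L_D(f)=1-a_D(f).$$
A distribution is *realizable* if $\inf_{h\in\mathcal H}\Pr_D[h(x)\ne y]=0$. In that case every finite subset of its support is consistent with some $h\in\mathcal H$. A *learner* maps a sample to a predictor and may use internal randomness.

> **Theorem 2.1 (The minimax formula).** For every $\ell$ and all integers $n,d,s$ with $1\le s\le n-d$,
> $$\sup_{\mathcal H:\ \mathrm{DS}_\ell(\mathcal H)\le d}\ \inf_{A}\ \sup_{D\text{ realizable}}\ \mathbb E_{S\sim D^n}\Big[\big(1-L_D(A(S))\big)^{-s}\Big]=\frac{\binom nd}{\binom{n-s}d}.$$
> The outer supremum ranges over all countable instance and label sets.

The right-hand side is the corresponding moment of the Beta law in Example 1. In these moments, every class of dimension $d$ can be learned as well as a convex program in $d$ variables.

**Organization of the remainder of the paper.** Section 2.1 proves the formula, and Section 2.2 discusses its limits. Section 3 derives the consequences for PAC learning, including those for bounded alphabets and ordinary predictors.

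### 2.1 Proof

The upper bound has three steps. The polynomial method gives an inequality for weighted classes. A minimax argument lets us fix a prior on distributions. Finally, first-order optimality of the Bayes predictor relates the $j$-th moment with $t$ examples to the $(j+1)$-st moment with $t+1$ examples.

**The Weighted Inequality.** For a family of nonnegative numbers, let $\mathrm{top}_\ell$ denote the supremum of the sums of at most $\ell$ of them.

**Lemma 2.2.** Let $w:\mathcal Y^n\to[0,\infty)$ have a support of $\ell$-DS dimension at most $d$. Then
$$\sum_{i=1}^n\ \sum_{\text{lines }e\text{ in direction }i}\mathrm{top}_\ell(w|_e)\ \ge\ (n-d)\sum_v w(v).$$

This is a weighted form of the density bound in [18]. The spanning argument below is from [13], and the dimension count is from [18]. We include both because the exact coefficient $n-d$ is essential.

*Proof.* Assume $n>d$, since otherwise there is nothing to prove. Identify the labels with distinct real numbers. Call a monomial *admissible* if at most $d$ of its exponents are $\ge\ell$.

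We claim that, for any $r$, admissible monomials span the functions on every finite $W\subseteq\mathbb R^r$ with $\mathrm{DS}_\ell(W)\le d$. We use induction on $r$. For $r\le d$, every monomial is admissible and the claim is polynomial interpolation.

Let $r>d$. Then $W$ is not an $(\ell+1)$-pseudo-cube, so some $v\in W$ lies on a line, in some direction $i$, containing at most $\ell$ points of $W$. The indicator of $v$ on $W$ is a product of two functions:

- the indicator of agreeing with $v$ outside coordinate $i$, which by induction is a combination of admissible monomials in the other variables;
- a polynomial of degree less than $\ell$ in coordinate $i$, equal to one at $v$ and to zero at the other points of $W$ on that line.

This product is a combination of admissible monomials. Remove $v$ and repeat. The resulting $|W|$ polynomials have a triangular evaluation matrix with unit diagonal, which proves the claim.

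Now take $r=n$, and choose a basis of $|W|$ admissible monomials. Those whose $i$-th exponent is less than $\ell$ restrict to polynomials of degree less than $\ell$ on every line in direction $i$. Being independent, they number at most $\sum_e\min\{\ell,|e\cap W|\}$, where $e$ ranges over these lines. Each basis monomial is counted for at least $n-d$ directions. Hence
$$\sum_i\sum_e\min\{\ell,|e\cap W|\}\ge(n-d)|W|.$$

If $w$ has finite support, apply this to $W=\{v:w(v)>u\}$ and integrate over $u>0$. The general case follows by taking a supremum over finite restrictions of $w$. ∎

**Reduction to a Prior.** We use the following standard form of the minimax theorem.

**Lemma 2.3.** Let $\mathcal A$ be compact and convex, and let $R_j:\mathcal A\to[0,\infty]$, $j\in J$, be convex and lower semicontinuous. Suppose that every finite convex combination of the $R_j$ has minimum at most $b<\infty$. Then some $A\in\mathcal A$ satisfies $R_j(A)\le b$ for all $j$.

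*Proof.* By compactness we may assume that $J$ is finite. Let $\mathcal U$ be the set of real vectors that dominate $(R_j(A))_j$ for some $A$. This set is nonempty, closed, convex and upward closed.

If $(b,\dots,b)\notin\mathcal U$, separation gives a probability vector $\pi$ with $\inf_{u\in\mathcal U}\pi\cdot u>b$. Since $\mathcal U$ consists of nonnegative vectors, this remains true after mixing $\pi$ with a small multiple of the uniform vector. The resulting combination has full support and minimum greater than $b$, a contradiction. ∎

The predictors form a compact convex set in the product topology, and $a_D$ is continuous and affine on this set. The maps from samples of size $n$ to predictors also form a compact convex set. For each $D$, the risk in Theorem 2.1 is convex and lower semicontinuous in the map. By Lemma 2.3, it suffices to bound the Bayes risk under a finitely supported prior $\pi$ on realizable distributions.

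For a sequence $S$ of $t$ examples and an integer $j\ge0$, define
$$W_j(S,f)=\mathbb E_{D\sim\pi}\big[D^t(S)\,a_D(f)^{-j}\big],\qquad
m_j(S)=\min_fW_j(S,f),\qquad
B_t(j)=\sum_{|S|=t}m_j(S).$$
We use the conventions $0\cdot\infty=0$ and $a^0=1$. Each $m_j(S)$ is finite, because some predictor is positive everywhere. It is also invariant under reordering $S$. The Bayes risk is $B_n(s)$, and $B_t(0)=1$.

**The Recursion.** We show that for $t\ge d$ and $j\ge0$,
$$B_{t+1}(j+1)\le\frac{t+1}{t+1-d}\,B_t(j).\tag{2}$$

Fix $S$ of length $t$. If $j\ge1$, let $f$ minimize $W_j(S,\cdot)$. If $j=0$, let $f$ minimize $\mathbb E_\pi[D^t(S)\ln(1/a_D(f))]$. In both cases the minimum is finite, so $a_D(f)>0$ whenever $\pi(D)D^t(S)>0$.

For any predictor $g$, the derivative of the objective at $f$ in the direction $g-f$ is nonnegative. This gives
$$\mathbb E_\pi\big[D^t(S)\,a_D(f)^{-j-1}a_D(g)\big]\le\mathbb E_\pi\big[D^t(S)\,a_D(f)^{-j}\big]=m_j(S).$$
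For $j=0$, this is the optimality condition for log-optimal portfolios [3].

Expand $a_D(g)=\sum_zD(z)g(z)$. The left-hand side becomes
$$\sum_zg(z)\,W_{j+1}\big((S,z),f\big)\ \ge\ \sum_zg(z)\,m_{j+1}(S,z).$$
Taking the supremum over $g$ yields
$$m_j(S)\ge\sum_{x}\mathrm{top}_\ell\Big(\big(m_{j+1}(S,(x,y))\big)_{y\in\mathcal Y}\Big).\tag{3}$$

For $\mathbf x\in\mathcal X^{t+1}$, put $w_{\mathbf x}(\mathbf y)=m_{j+1}\big((x_i,y_i)_{i\le t+1}\big)$. The support of $w_{\mathbf x}$ consists of patterns realized by $\mathcal H$, so it has $\ell$-DS dimension at most $d$. Repeated instances cause no difficulty, since a pseudo-cube cannot use two coordinates that always agree.

Sum (3) over $S$. By symmetry, the last coordinate can be replaced by an average over all $t+1$ coordinates. Lemma 2.2 then gives
$$B_t(j)\ge\frac1{t+1}\sum_{\mathbf x}\sum_{i=1}^{t+1}\ \sum_{e\text{ in direction }i}\mathrm{top}_\ell(w_{\mathbf x}|_e)\ge\frac{t+1-d}{t+1}\,B_{t+1}(j+1).$$
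This proves (2). Starting from $B_{n-s}(0)=1$, we obtain
$$B_n(s)\le\prod_{t=n-s+1}^{n}\frac t{t-d}=\frac{\binom nd}{\binom{n-s}d}.\tag{4}$$
By Lemma 2.3, one learner achieves this bound for all realizable distributions.

**The Matching Class.** Consider Example 1 with $q\ge d$, and take any set of more than $d$ instances. If two have the same field element, the label at the higher level determines the label at the lower level. Otherwise, interpolation determines the label at a lowest level from the remaining labels. In either case the restriction contains no pseudo-cube, so $\mathrm{DS}_\ell\le d$.

Choose the polynomials independently and uniformly, and draw instances uniformly. Let $U$ be the $d$-th highest level in the sample. We may write $U=\lceil qV\rceil$, where $V\sim\mathrm{Beta}(n+1-d,d)$ is the $d$-th largest of $n$ uniform variables on $[0,1]$.

Condition on the sample and on the learner's output $f$. For $u>U$, at most $d-1$ values of $P_u$ have been revealed. So if $c$ does not occur in the sample, then $P_u(c)$ is uniform, and the expected accuracy at $(u,c)$ is at most $\ell/q$. Therefore
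$$\mathbb E[a_D(f)\mid S,f]\le\frac{U+n+\ell}{q}\le V+\frac{n+\ell+1}q.$$

Let $\varphi:(0,\infty)\to[0,\infty)$ be convex and nonincreasing, extended to $0$ by its limit. Jensen's inequality and monotone convergence give, for every learner,
$$\mathbb E\,\varphi(a_D(f))\ge\mathbb E\,\varphi\Big(V+\frac{n+\ell+1}q\Big)\xrightarrow[q\to\infty]{}\mathbb E\,\varphi(V).\tag{5}$$
For $\varphi(a)=a^{-s}$, the limit is
$$\frac{n!\,(n-d-s)!}{(n-s)!\,(n-d)!}=\frac{\binom nd}{\binom{n-s}d}.$$
This completes the proof of Theorem 2.1. ∎

### 2.2 Discussion and Open Problems

**On the role of the polynomial method.** The class enters the upper bound only through Lemma 2.2. For binary labels and $\ell=1$, that lemma also follows from [14]. The extremal classes have growing alphabets, and for these the spanning lemma supplies the exact coefficient. A density bound of $O(d)$ would not give an identity.

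**Exact quantiles.** We determine a family of moments exactly, but not the entire minimax tail. For fixed $\delta$, our bounds on the sample complexity differ by order $\sqrt d/\varepsilon$. We do not know whether the coefficient of $\sqrt d/\varepsilon$ is then the Gaussian quantile suggested by Example 1.

**Ordinary predictors and computation.** The identity uses randomized predictions. For ordinary predictors we prove its limiting form, in Theorem 3.2(b), and leave the finite-sample identity open. Our learners are improper and depend on the moment or confidence level being targeted. We make no claim about their running time.

## 3 Implications for PAC Learning

We now turn from moments to probabilities. The upper bounds hold for all countable label sets. The lower bounds on failure probability and sample complexity hold for every alphabet size $k>\ell$, and so cover binary classification.

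### 3.1 The Failure Probability

Define
$$\delta^*(n,d,\varepsilon)=\sup_{\mathcal H}\ \inf_A\ \sup_{D\text{ realizable}}\ \Pr_{S\sim D^n}\big[L_D(A(S))>\varepsilon\big],$$
where $\mathcal H$ ranges over classes with $k$ labels and $\mathrm{DS}_\ell(\mathcal H)\le d$. Random guessing has error $1-\ell/k$, so only smaller values of $\varepsilon$ are of interest. Write $\mathrm{KL}$ for the binary relative entropy.

**Theorem 3.1 (Failure probability).** Let $d\ge2$ and $0<\varepsilon<1-\ell/k$. Then
$$\Pr[\mathrm{Bin}(n,\varepsilon)\le d-2]\ \le\ \delta^*(n,d,\varepsilon)\ \le\ \exp\big(-n\,\mathrm{KL}(d/n\,\|\,\varepsilon)\big).$$
The lower bound holds for all $n$, and the upper bound for all $n>d/\varepsilon$.

The upper bound is exactly the Chernoff bound for $\Pr[\mathrm{Bin}(n,\varepsilon)\le d]$. The two sides differ by a factor of at most $n^3/(1-\varepsilon)^2$. Indeed, the binomial mass at $d$ is at least $e^{-n\mathrm{KL}}/(n+1)$, and the mass at $d-2$ is at least $2(1-\varepsilon)^2/n^2$ times the mass at $d$.

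### 3.2 Ordinary Predictors and Sample Complexity

For $u\ge d$, let
$$\psi(u)=u-d-d\ln(u/d).$$

**Theorem 3.2 (Ordinary predictors).**

(a) Let $\mathrm{DS}_\ell(\mathcal H)\le d$ and $\varepsilon>d/n$. Some learner outputs ordinary predictors and satisfies, for every realizable $D$,
$$\Pr[L_D(A(S))\ge\varepsilon]\le2e^{-\psi(\varepsilon n)}.$$
In particular, for every $\delta\in(0,1)$, some such learner achieves, with probability at least $1-\delta$,
$$L_D(A(S))\le\frac{d+\sqrt{2d\ln(2/\delta)}+\ln(2/\delta)}n.$$

(b) Fix $d$ and $\theta\in(0,1)$. Over all classes with $\mathrm{DS}_\ell\le d$ and learners that output ordinary predictors, the minimax value of $\mathbb E\,e^{\theta nL_D(A(S))}$ tends to $(1-\theta)^{-d}$ as $n\to\infty$.

Let $M(d,\varepsilon,\delta)$ be the least $n$ for which every class with $k$ labels and $\mathrm{DS}_\ell\le d$ can be learned to error $\varepsilon$ and confidence $1-\delta$ using ordinary predictors. Put $\lambda=\ln(1/\delta)$, and let $\tau\ge d$ solve $\psi(\tau)=\lambda$.

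**Corollary 3.3 (Sample complexity).** There is an absolute constant $C$ such that, for all $d\ge2$, $\delta\le1/2$ and $\varepsilon<1-\ell/k$,
$$\big|\varepsilon M(d,\varepsilon,\delta)-\tau\big|\le C\big(\sqrt d\,\ln(e\tau/d)+\varepsilon\tau\big).$$

For $\lambda\le d$ and $\varepsilon\le d^{-1/2}$, expanding $\tau$ gives
$$M(d,\varepsilon,\delta)=\frac1\varepsilon\Big(d+\sqrt{2d\lambda}+\frac23\lambda+O\Big(\sqrt d+\frac{\lambda^{3/2}}{\sqrt d}\Big)\Big).$$
Thus the second term is sharp when $1\ll\lambda\ll d$, and the third is sharp when $\sqrt d\ll\lambda\ll d$.

As an illustration, take binary labels, $d=1000$, $\delta=0.01$ and small $\varepsilon$. The bounds (1) place $\varepsilon M$ between roughly $31$ and $9691$. Theorems 3.1 and 3.2 place it between roughly $1074$ and $1109$.

### 3.3 Overview of the Proofs

The upper bound in Theorem 3.1 follows from Theorem 2.1 by Markov's inequality. For the lower bound, we move the polynomial of Example 1 from the labels into the instances. Its graph then cannot be distinguished from noise until about $d$ of its points have been seen.

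For Theorem 3.2, independently rounding a predictor adds fluctuations at the atoms of $D$. We instead repeat the recursion with an objective that is affine in the prediction at each instance. For such an objective, an optimal ordinary predictor already satisfies the first-order condition.

### 3.4 Complete Proofs

#### 3.4.1 Proof of Theorem 3.1

**Upper bound.** Apply (4) with $s=n-\lfloor d/\varepsilon\rfloor$, which lies between $1$ and $n-d$. Markov's inequality gives
$$\Pr[L_D\ge\varepsilon]\le\prod_{t=\lfloor d/\varepsilon\rfloor+1}^n\frac{1-\varepsilon}{1-d/t}.$$
The function $\Psi(t)=t\,\mathrm{KL}(d/t\,\|\,\varepsilon)$ vanishes at $t=d/\varepsilon$. Its derivative,
$$\Psi'(t)=\ln\frac{1-d/t}{1-\varepsilon},$$
is increasing and nonnegative for $t\ge d/\varepsilon$. The product is therefore at most $\exp\big(-\int_{d/\varepsilon}^n\Psi'\big)=e^{-\Psi(n)}$.

**The hard class.** Call $\ell$ of the labels *plain* and the other $\kappa=k-\ell$ labels *marked*. Let $q$ be a large prime and let $b=\lceil q/\kappa\rceil$. Fix an injection $v\mapsto(\rho(v),\beta(v))$ from $\mathbb F_q$ to the product of $\{1,\dots,b\}$ and the set of marked labels.

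Set $\mathcal X=\mathbb F_q\times\{1,\dots,b\}$. For a polynomial $P$ of degree less than $d$, and a function $g$ from $\mathcal X$ to the plain labels, define
$$h_{P,g}(c,r)=\begin{cases}\beta(P(c))&\text{if }r=\rho(P(c)),\\ g(c,r)&\text{otherwise.}\end{cases}$$

This class has $\mathrm{DS}_\ell\le d$. Suppose that its restriction to more than $d$ instances contains an $(\ell+1)$-pseudo-cube, and choose a member of the pseudo-cube with the most marked entries. Every line through this member contains at least $\ell+1$ labels, one of which must be marked. By maximality, all entries of the member are marked.

The instances therefore have distinct first coordinates. Any $d$ of the entries determine $P$, and hence all the other entries. This contradicts the definition of a pseudo-cube.

**The hard distributions.** Fix $p$ with $\varepsilon<p\le\kappa/k$, and choose $P$ and $g$ uniformly. The distribution $D$ produces two types of examples:

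- with probability $p$, a *planted* example $((c,\rho(P(c))),\beta(P(c)))$, with $c$ uniform;
- with probability $1-p$, a uniform instance labeled by $h_{P,g}$.

We compare $D$ with a fixed distribution $D_0$ having the same type probabilities. Under $D_0$, the instance is uniform. Independently of the instance, the label is a uniform marked label for the first type and a uniform plain label for the second. Every label then has conditional probability at most $(1-p)/\ell$, so
$$a_{D_0}(f)\le1-p\quad\text{for every predictor }f.\tag{6}$$

Fix the types of $n+2$ examples, with at most $d$ planted. Their joint law, averaged over $P$ and $g$, is within $o(1)$ in total variation of the corresponding law under $D_0$, as $q\to\infty$. To see this, note that their first coordinates are distinct with probability $1-o(1)$. Given this event, the planted values of $P$ are independent and uniform. Each image $(\rho,\beta)$ is within $\kappa/q$ of uniform. Each unplanted instance lies on the graph of $\rho\circ P$ with probability $1/b$, and otherwise receives an independent uniform plain label.

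Let $f$ be the output of any learner on the first $n$ examples. Let $E$ be the event that at most $d-2$ of them are planted, and let $z,z'$ be the last two examples. Then
$$\mathbb E\big[\mathbf 1_E\,(a_D(f)-a_{D_0}(f))^2\big]
=\mathbb E\big[\mathbf 1_E\,(f(z)-a_{D_0}(f))(f(z')-a_{D_0}(f))\big].$$
On $E$, at most $d$ of the $n+2$ examples are planted. The integrand on the right is bounded by one in absolute value, and its expectation under $D_0$ is zero. Hence both sides are $o(1)$, uniformly over learners.

By (6) and Markov's inequality,
$$\Pr[L_D(f)>\varepsilon]\ge\Pr[E]-o(1)=\Pr[\mathrm{Bin}(n,p)\le d-2]-o(1).$$
For each learner, some fixed pair $P,g$ gives at least this failure probability. Let $q\to\infty$ and then $p\downarrow\varepsilon$. ∎

#### 3.4.2 Proof of Theorem 3.2

In this subsection, $S$ and $T$ are finite *sets* of examples consistent with $\mathcal H$. For a map $A$ from such sets to ordinary predictors, define
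$$G_A(T)=\sum_{S\subseteq T}\theta^{|T\setminus S|}\;\mathbf 1\big[A(S)\text{ errs on every example of }T\setminus S\big].$$
Counts of this kind underlie the tail bounds of Gärtner and Welzl [11] for LP-type problems. The next lemma bounds them without assuming that structure.

**Lemma 3.4.** For every $\theta\in(0,1)$, there is a random map $A$ such that $\mathbb E\,G_A(T)\le(1-\theta)^{-d}$ for all $T$.

*Proof.* The maps form a compact metrizable space, on which each $G_A(T)$ is continuous. Apply Lemma 2.3 to the probability measures on this space. It then suffices to bound $\min_A\sum_T\nu(T)G_A(T)$ for a finitely supported prior $\nu$.

For $\alpha\in[1-\theta,1]$ and an ordinary predictor $f$, set $c_f(z)=1-\alpha$ if $f(z)=1$, and $c_f(z)=\theta$ otherwise. Define
$$\Phi(S,f)=\sum_{T\supseteq S}\nu(T)\prod_{z\in T\setminus S}c_f(z),\qquad
m(S)=\min_f\Phi(S,f),\qquad
F(\alpha)=\sum_S\alpha^{|S|}m(S).$$
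Both $\Phi$ and $m$ are zero on sets inconsistent with $\mathcal H$. The binomial theorem gives $F(1-\theta)=1$, and $F(1)$ is the minimum we must bound.

The function $F$ is a minimum of finitely many polynomials in $\alpha$. Fix $\alpha\in(1-\theta,1)$ at which it is differentiable, and choose minimizers $f_S$. We may compute $F'(\alpha)$ with these minimizers held fixed.

Let $x$ be an instance that does not occur in $S$. Every $T$ contains at most one example at $x$, so
$$\Phi(S,f)=R+\sum_yc_f(x,y)\,\Phi\big(S\cup\{(x,y)\},f\big).$$
Here neither $R$ nor the terms $\Phi(S\cup\{(x,y)\},f)$ depend on the list at $x$. Since $1-\alpha<\theta$, the list of $f_S$ at $x$ maximizes the sum of these terms over its labels. Using $\Phi\ge m$, we get
$$-\frac{\partial\Phi}{\partial\alpha}(S,f_S)
=\sum_{x}\sum_yf_S(x,y)\,\Phi\big(S\cup\{(x,y)\},f_S\big)
\ge\sum_x\mathrm{top}_\ell\Big(\big(m(S\cup\{(x,y)\})\big)_y\Big),$$
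where $x$ ranges over the instances not occurring in $S$.

Multiply by $\alpha^{|S|}$ and sum over $S$. Group the terms by the set $U$ consisting of $x$ and the instances of $S$. For a fixed $U$, the pairs $(x,S)$ index the directions and lines of $\mathcal Y^U$. Lemma 2.2 therefore gives
$$F'(\alpha)\le\sum_S|S|\alpha^{|S|-1}m(S)-\sum_T(|T|-d)\alpha^{|T|-1}m(T)=\frac d\alpha F(\alpha).$$
Thus $\alpha^{-d}F(\alpha)$ is nonincreasing, and $F(1)\le(1-\theta)^{-d}$. ∎

**From sets to samples.** We may assume that $A(S)$ is correct on $S$, since enforcing this does not change $G_A$. Draw $\mathrm{Poi}(t)$ examples from $D$, and let $S$ be the set of distinct ones. Its law is
$$p(S)=e^{-t}\prod_{z\in S}\big(e^{tD(z)}-1\big).$$
Convexity gives $e^{\theta u}\le1+\theta(e^u-1)$. Hence, for an ordinary predictor $f$,
$$e^{\theta tL_D(f)}=\prod_{z:f(z)=0}e^{\theta tD(z)}\le\sum_J\theta^{|J|}\prod_{z\in J}\big(e^{tD(z)}-1\big),$$
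where $J$ ranges over finite sets of examples on which $f$ errs.

For $f=A(S)$, every such $J$ is disjoint from $S$. Substituting $T=S\cup J$ gives
$$\mathbb E\,e^{\theta tL_D(A(S))}\le\sum_Tp(T)\,\mathbb E\,G_A(T)\le(1-\theta)^{-d}.$$

Given $n$ examples, the learner draws $N\sim\mathrm{Poi}(t)$ conditioned on $N\le n$, and applies $A$ to the first $N$ examples. Its error satisfies
$$\mathbb E\,e^{\theta tL_D}\le\frac{(1-\theta)^{-d}}{\Pr[\mathrm{Poi}(t)\le n]}.\tag{7}$$

**Part (a).** Take $t=n$. The denominator in (7) is at least $1/2$, since $n$ is a median of $\mathrm{Poi}(n)$. Markov's inequality with $\theta=1-d/(\varepsilon n)$ gives the first claim.

For the second claim, the inequality $\ln(1+z+z^2/2)\le z$ at $z=\sqrt{2v/d}$ gives
$$\psi\big(d+\sqrt{2dv}+v\big)\ge v\qquad(v\ge0).\tag{8}$$
Apply this with $v=\ln(2/\delta)$.

**Part (b).** For the upper bound, apply (7) with $t=n-n^{2/3}$ and with $\theta n/t$ in place of $\theta$. The denominator tends to one.

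For the lower bound, apply (5) with $\varphi(a)=e^{\theta n(1-a)}$. The variable $n(1-V)$ converges in law to $\mathrm{Gamma}(d,1)$, whose moment generating function is $(1-\theta)^{-d}$. Fatou's lemma completes the proof. ∎

#### 3.4.3 Proof of Corollary 3.3

The function $\psi$ is convex and increasing, with $\psi(d)=0$. Thus, for $u\ge d$ and $\Delta\ge0$,
$$\psi(u+\Delta)-\psi(u)\ge\max\big\{\psi(d+\Delta),\ \Delta(1-d/u)\big\}.\tag{9}$$

**Upper bound.** By (8), $\psi(d+2\sqrt d)\ge\ln2$. Then (9) gives $\psi(\tau+2\sqrt d)\ge\ln(2/\delta)$. By Theorem 3.2(a), $M\le\lceil(\tau+2\sqrt d)/\varepsilon\rceil$.

**Lower bound.** The central limit theorem shows that
$$c=\inf_{d\ge2}\Pr\big[d-3\sqrt d\le\mathrm{Poi}(d)\le d-2\big]>0.$$
For $u\ge d$, we have $\Pr[\mathrm{Poi}(u)=j]=\Pr[\mathrm{Poi}(d)=j]\,e^{-\psi(u)}(d/u)^{d-j}$. Consequently,
$$\Pr[\mathrm{Poi}(u)\le d-2]\ge c\,e^{-\psi(u)}(d/u)^{3\sqrt d}.\tag{10}$$

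Using (8), choose an absolute constant $C_0\ge6$ such that $\psi(d+C_0\sqrt d)>2\ln(1/c)$ for all $d$. Put $\Delta=C_0\sqrt d\,\ln(e\tau/d)$. We claim that
$$\Pr[\mathrm{Poi}(u)\le d-2]>\delta\qquad\text{whenever }0\le u\le\tau-2\Delta.\tag{11}$$

If $\tau-\Delta<d$, then $u<d-6\sqrt d$, and Chebyshev's inequality makes this probability greater than $1/2$.

Otherwise, by monotonicity it suffices to check the inequality at $u=\tau-\Delta\ge d$. Average the two bounds in (9), and use $(1-1/r)\ln(er)\ge\ln r$ for $r\ge1$. This gives
$$\psi(\tau)-\psi(u)>\ln(1/c)+3\sqrt d\,\ln(u/d).$$
Together with (10), this proves (11).

Finally, $\mathrm{Bin}(n,\varepsilon)$ is stochastically dominated by $\mathrm{Poi}\big(n\ln\frac1{1-\varepsilon}\big)$. By Theorem 3.1 and (11), $n$ examples are insufficient whenever $n\ln\frac1{1-\varepsilon}\le\tau-2\Delta$. Since $\ln\frac1{1-\varepsilon}\le\frac\varepsilon{1-\varepsilon}$, we conclude that $\varepsilon M\ge\tau-2\Delta-\varepsilon\tau$. ∎

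## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. The one-inclusion graph algorithm is not always optimal. COLT, 2023.

[2] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty, N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. FOCS, 2023. arXiv:2304.09167.

[3] R. Bell, T. Cover. Game-theoretic optimal portfolios. *Management Science*, 1988.

[4] A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *Journal of the ACM*, 1989.

[5] O. Bousquet, S. Hanneke, S. Moran, N. Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. COLT, 2020.

[6] N. Brukhim, D. Carmon, I. Dinur, S. Moran, A. Yehudayoff. A characterization of multiclass learnability. FOCS, 2022.

[7] M. Campi, S. Garatti. The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, 2008.

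[8] M. Charikar, C. Pabbaraju. A characterization of list learnability. STOC, 2023.

[9] A. Daniely, S. Shalev-Shwartz. Optimal learners for multiclass problems. COLT, 2014.

[10] A. Ehrenfeucht, D. Haussler, M. Kearns, L. Valiant. A general lower bound on the number of examples needed for learning. *Information and Computation*, 1989.

[11] B. Gärtner, E. Welzl. A simple sampling lemma: analysis and applications in geometric optimization. *Discrete & Computational Geometry*, 2001.

[12] S. Hanneke. The optimal sample complexity of PAC learning. *Journal of Machine Learning Research*, 2016.

[13] S. Hanneke, Q. Meng, S. Moran, A. Shaeiri. An optimal Sauer lemma over $k$-ary alphabets. arXiv:2604.12952, 2026.

[14] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. *Information and Computation*, 1994.

[15] K. G. Larsen. Bagging is an optimal PAC learner. COLT, 2023.

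[16] Y. Li, P. Long, A. Srinivasan. The one-inclusion graph algorithm is near-optimal for the prediction model of learning. *IEEE Transactions on Information Theory*, 2001.

[17] C. Pabbaraju. Multiclass learnability does not imply sample compression. ALT, 2024.

[18] C. Pabbaraju. The optimal sample complexity of multiclass and list learning. arXiv:2604.24749, 2026.

[19] A. Shamir. How to share a secret. *Communications of the ACM*, 1979.
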